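# The Sample Size Required for Global Average Treatment Effects with Aggregate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms often release an individualized randomized experiment only as interval-by-interval cohort averages. Yu et al. (2026) estimate the Global Average Treatment Effect (GATE) from such data under a linear approximation. We study the cost of dropping that approximation. In our model the treated fraction sets known service probabilities, service is independent across intervals, and a rider's bounded spending depends arbitrarily on her service history.

Let $D$ be the Kullback–Leibler divergence between service histories at launch and in the experiment. Suppose that $D$ is large, the change in each interval is small, and service probabilities stay away from 0 and 1. In a stationary market, individual records require $e^{(1+o(1))D}$ rider-days. We show that cohorts of size $K$ multiply the exponent by
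$$c(K)=\frac{K\operatorname{arccosh}K}{\sqrt{K^2-1}}.$$
This factor is exact for every $K$ among estimators linear in the outcomes. Among all estimators, it is exact for $K=2$ and correct up to $O(\log^3K/K)$ in general. With one report per arm and day, a large stationary market of $N$ riders therefore needs $N^{(1+o(1))D}$ days, although the GATE is identified. We also treat independent market-wide shocks and give finite-sample bounds on the minimax risk.

## 1 Introduction

An individualized randomized experiment (IRE) splits the riders of a two-sided market into two arms that share one pool of drivers. A launch changes the service that every rider receives. Estimating the Global Average Treatment Effect (GATE) thus means predicting how riders respond to service levels that the experiment did not produce.

Yu et al. (2026) consider this problem when privacy rules leave only hourly averages for each arm. They argue that such averages identify the GATE, and they estimate it with a linear varying coefficient model, the IRE-VCDP. Their identification argument is nonparametric, which suggests that the linear model could be replaced by a flexible one. We ask how much data that would take.

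**Challenges.** There are three difficulties. First, hourly averages do not show whether the riders who were failed in the morning were also failed at noon. Second, aggregates carry information beyond their conditional means, so a lower bound for regression does not cover all estimators. Third, there are $2^m$ service histories over $m$ intervals, and constants that depend on this dimension would hide the effect of the horizon.

**Contributions.** We work in the model of Section 3, where the supply side is known and only rider behavior must be learned.

(i) **Information in a report.** We bound the information in one aggregate report with absolute constants, for any number of intervals and any service probabilities (Proposition 4.1).

(ii) **Finite samples.** One convex program characterizes the minimax risk. The bounds match up to absolute constants when market conditions are replicated, $K^{m-1}\le 2^K$, and the number of reports is at most a fixed power of the cohort size $K$ (Theorem 5.1).

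(iii) **Long horizons.** Our main result concerns stationary markets with many small changes in service (Theorem 5.3). For linear estimators, aggregation raises the required sample size to the power $c(K)\approx\log(2K)$. Nonlinear estimators can lower this power by at most $O(\log^3K/K)$. Even averaging riders in pairs raises it to the power $1.5207\ldots$ for all estimators.

(iv) **Common shocks.** Independent market-wide shocks replace $K$ by an effective cohort size. The resulting exponent is exact among all estimators when $\log N=o(D)$ and the number of rider-days is at most $2^K$ (Theorem 5.4).

We do not determine the exact exponent among all estimators for a fixed $K\ge3$. Our results do not contradict guarantees proved under a linear model. They limit how far such guarantees can be extended.

### 1.1 Related Work

**Experiments under interference.** Farias et al. (2022) study interference through a shared Markov state. Kandiros et al. (2026) and Delarue and Lobel (2026) develop minimax theory under network interference. These papers observe individual outcomes. Qiu et al. (2026) study how a customer's service history affects later value, which is the mechanism we model. Chatterjee and Diaconis (2018) show that importance sampling needs about $e^D$ observations when the log-likelihood ratio is concentrated. The case $K=1$ of Theorem 5.3 is their threshold.

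**Aggregate data.** Inference from table margins is a classical subject (Plackett, 1977; Wakefield, 2004). Linton and Whang (2002) give nonparametric estimators from group sums. McCartan and Kuriwaki (2025) obtain efficient estimators when the aggregates have a density bounded below. In learning from label proportions, only the outcomes are averaged (Busa-Fekete et al., 2025).

The closest work on information loss is the preprint [BMT]. It relates the distance between batched marginal tables to the batch size and to the number of tables needed to cover an interaction. The fixed-horizon powers of $K$ in Corollary 5.2 are an instance of this phenomenon, and we claim no priority for it. Our contribution is the horizon-free inequality and the resulting sample size exponents, which we have not found elsewhere.

**Techniques.** The modulus of continuity argument follows Donoho (1994). Proposition 4.1 uses orthogonal expansions under permutation averaging, in the spirit of Dembo et al. (2001) and Han and Niles-Weed (2024). Moving an analytic family across a strip comes from complex interpolation (Calderón, 1964). Polyanskiy and Wu (2019) use complex analysis to evaluate other statistical moduli.

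## 2 Problem Formulation

**Data.** The experiment lasts $n$ days of $m$ intervals each. Half of the $N$ riders are randomly assigned to treatment ($a=1$) and half to control ($a=0$). Each arm is divided in advance into cohorts of size $K$. For rider $i$ on day $d$, let $W^i_{d,t}\in\{0,1\}$ indicate whether a car is available to her in interval $t$, and let $Y^i_{d,t}\ge0$ be her spending.

A *report* lists the averages of service and spending in every interval, for one cohort on one day. Each arm produces $M=nN/(2K)$ reports. We write $\bar W\in[0,1]^m$ for a report's service averages and $\bar Y$ for its average daily spending. Individual records correspond to $K=1$, and the reporting scheme of Yu et al. (2026) to $K=N/2$.

**Objective.** The GATE is the expected spending per rider-day when everyone is treated, minus the same quantity when no one is. We study
$$R=\inf_{T}\ \sup\ \mathbb E\,(T-\mathrm{GATE})^2 .$$
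The infimum is over all functions of the reports. The supremum is over all rider behavior allowed by Assumption 3.2 below.

An estimator is *linear* if it is affine in the reported outcomes, with coefficients that may depend arbitrarily on all reported service. Regressing outcomes on service and smoothing the coefficients, as in the IRE-VCDP, gives a linear estimator. We write $R_{\rm lin}$ for the minimax risk over this class.

## 3 Identification

**Assumption 3.1 (Interference through service).** If a fraction $f$ of riders is treated, the $W^i_{d,t}$ are independent Bernoulli variables with means $s_{d,t}(f)$.

**Assumption 3.2 (Unrestricted response).** $Y^i_{d,t}$ is an unknown function of $t$, the rider's arm, her service up to interval $t$ of that day, and a private shock. Private shocks are i.i.d. across riders and days and independent of service. Daily spending is at most 1.

**Assumption 3.3 (Known supply side).** The vectors $s_d:=s_d(1/2)$, $s_d(0)$ and $s_d(1)$ are known.

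Under the first two assumptions, other riders' assignments matter only through the treated fraction, as in Yu et al. (2026). For instance, $s_{d,t}(f)$ may be the ratio of supply to expected demand, capped at 1.

Assumption 3.3 favors the analyst. Our upper bounds use it, while our lower bounds carry over to any larger model. We call the market *stationary* if the three vectors do not depend on $d$, and we then write $s$, $s(0)$ and $s(1)$.

Let $P_s$ be the product Bernoulli law with mean $s$. We extend every function $r$ on $\{0,1\}^m$ multilinearly by $r(s)=\mathbb E_{P_s}r(W)$. If $r_a(w)$ is the mean daily spending in arm $a$ after service history $w$, then
$$\mathrm{GATE}=\tau_1(r_1)-\tau_0(r_0),\qquad \tau_a(r)=\frac1n\sum_{d=1}^n r(s_d(a)).$$

**Proposition 3.4.** *Under Assumptions 3.1–3.3, every report from arm $a$ satisfies $\mathbb E(\bar Y\mid\bar W)=r_a(\bar W)$. If some $s_d\in(0,1)^m$, the GATE is identified for every $K$.*

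Assumptions 3.1–3.3 are in force from now on.

## 4 Information in an Aggregate Report

Fix $s\in[0,1]^m$ and discard coordinates with $s_t\in\{0,1\}$, which are constant. Let
$$\chi_t(w)=\frac{w_t-s_t}{\sqrt{s_t(1-s_t)}},\qquad \chi_S=\prod_{t\in S}\chi_t .$$
The $\chi_S$ form an orthonormal basis of $L^2(P_s)$. For $g=\sum_S\hat g(S)\chi_S$ and $u>0$, define
$$\|g\|_{[u]}^2=\sum_S|\hat g(S)|^2u^{|S|}.$$
The variables $\chi_t(\bar W)$ are independent, with mean 0 and variance $1/K$. Hence $\|g\|^2_{[1/K]}=\mathbb E\,g(\bar W)^2$, whereas $\|g\|^2_{[1]}=\mathbb E\,g(W)^2$.

For $|g|\le1$, a rider follows the *$g$-response* if she spends only in the last interval, and then spends $(1+\sigma)/2$, where $\sigma\in\{\pm1\}$ and $\mathbb E(\sigma\mid W)=g(W)$. Let $\mathsf P_g$ be the law of $(\bar W,\sigma_1,\dots,\sigma_K)$. The report is a function of this vector. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

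**Proposition 4.1.** *For all $m$, $s$, $K$ and $|g|\le1$,*
$$\chi^2(\mathsf P_g\,\|\,\mathsf P_0)\le\sum_{j=1}^K\binom Kj\|g\|_{[j/K]}^{2j}.\tag{1}$$
*If $|g|\le1/2$, then*
$$H^2(\mathsf P_g,\mathsf P_0)\le 9K\|g\|^2_{[1/K]}+\big(2\|g\|_{[1]}\big)^{K},\tag{2}$$
*and the last term can be omitted when $K=1$.*

The first term in (2) has the order of the information in a regression of $\bar Y$ on $\bar W$. The second bounds the contribution of products of more than half of the cohort's outcomes.

## 5 Estimation and Lower Bounds

**Estimation.** Consider a stationary market with $s\in(0,1)^m$. Put $\delta_{a,t}=\chi_t(s(a))$, so that
$$L_a=\frac{dP_{s(a)}}{dP_s}=\prod_t(1+\delta_{a,t}\chi_t).$$
For a real weight $p$ on $\{0,1\}^m$, sum over the reports $\ell$ of arm $a$ to form
$$\hat\tau_a=\frac12+\frac1M\sum_{\ell}\Big(\bar Y_\ell-\frac12\Big)\sum_S\hat p(S)K^{|S|}\chi_S(\bar W_\ell).\tag{3}$$
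By Proposition 3.4 and orthogonality, $\mathbb E\hat\tau_a=\frac12+\mathbb E_{P_s}\{p\,(r_a-\frac12)\}$. Therefore
$$|\mathrm{bias}(\hat\tau_a)|\le\tfrac12\mathbb E_{P_s}|L_a-p|,\qquad \operatorname{Var}(\hat\tau_a)\le\frac{\|p\|^2_{[K]}}{4M}.\tag{4}$$

**Finite samples.** For arbitrary $s_1,\dots,s_n$, define
$$\mathcal I(r)=\frac N2\sum_{d=1}^n\mathbb E_{s_d}\,r(\bar W)^2,\qquad \omega=\max_{a}\ \max\{\tau_a(r):\|r\|_\infty\le1,\ \mathcal I(r)\le1\}.$$
The design is *replicated* if every $s_d$ is shared by at least two reports in each arm. This holds if $K\le N/4$, or if the market is stationary and $n\ge2$.

**Theorem 5.1.** *Let $\Gamma=\max\{1,K^{m-1}2^{-K}\}$. Then*
$$R\ge\frac{\omega^2}{3200\,\Gamma}.$$
*If the design is replicated, then also $R\le R_{\rm lin}\le109\,\kappa\,\omega^2$, where $\kappa=\min\{m,K,\lceil\log_KM\rceil\}$ for $K\ge2$, and $\kappa=1$ for $K=1$.*

For hourly data ($m=24$), $\Gamma=1$ once $K\ge171$. With one report per arm and day and $2\le n\le N/2$, we have $\kappa=1$.

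**Corollary 5.2.** *In a stationary market with $s\in(0,1)^m$ and $n\ge2$,*
$$R\asymp\sum_{a=0}^1\ \sum_{S\subseteq\{1,\dots,m\}}\ \min\Big\{1,\frac{K^{|S|}}{nN}\Big\}\prod_{t\in S}\delta_{a,t}^2,$$
*with constants depending only on $m$ and $s$.*

Suppose that $m\ge2$, $K=N/2$, and all $|\delta_{a,t}|$ are of order $\delta\le1$. For $n\le N$ the risk is of order $1/(nN)+\delta^2/n+\delta^4$. The last term is the squared error of replacing $r_a$ by its tangent plane. So no method improves on the order of the linear approximation's error until there are more days than riders. For fixed $\delta>0$, consistency requires $n/N^{m-1}\to\infty$.

**Long horizons.** Let $D=\max_a\mathrm{KL}(P_{s(a)}\|P_s)$. For real $x>1$ put
$$c(x)=\frac{x\operatorname{arccosh}x}{\sqrt{x^2-1}},\qquad c(1)=1 .$$
Set $\underline c(K)=c(K)$ for $K\le2$, and
$$\underline c(K)=\max\Big\{\frac{2K}{K+1},\ c(K)\Big(1-\frac{\operatorname{arccosh}^2K}{K}\Big)\Big\}\qquad(K\ge3).$$
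The next two theorems assume
$$s_*\le s_t\le1-s_*\ \text{ for all }t,\qquad\max_{a,t}|\delta_{a,t}|\le\delta_0,\qquad D\ge D_0.\tag{5}$$

**Theorem 5.3.** *There is an absolute constant $c_0>0$ with the following property. For every $\epsilon\in(0,1)$ and $s_*\in(0,1/2]$, there are $\delta_0,D_0>0$, not depending on $K,m,n,N$, such that in every stationary market satisfying (5):*

*(i) if $\log(nN)\ge(1+\epsilon)\,c(K)D$, then $R\le R_{\rm lin}\le\epsilon$;*

*(ii) if $\log(nN)\le(1-\epsilon)\,c(K)D$, then $R_{\rm lin}\ge c_0$;*

*(iii) if $\log(nN)\le(1-\epsilon)\,\underline c(K)D$, then $R\ge c_0$.*

We have $\underline c(K)>1$ for every $K\ge2$, so any amount of aggregation changes the exponent. Both $c(K)$ and $\underline c(K)$ equal $\log(2K)+O(\log^3K/K)$. For large cohorts, the base of the exponential in $D$ therefore changes from $e$ to about $2K$. For $K=N/2\to\infty$ the threshold is $n=N^{(1+o(1))D}$.

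The proof constructs a weight $p$ for (3) and a nearly invisible response $g$. Each is an average of an analytic family of product functions. We control the bias of $p$ and the size of $g$ on the real axis. We control their aggregate norms on a parallel line at distance $\frac12\operatorname{arccosh}K$, where the oscillating terms cancel.

**Common shocks.** Day-to-day shocks add useful variation to the reports. Let the $s_{d,t}(f)$ now be random, independent across $(d,t)$, with mean $s_t(f)$. At $f=1/2$, let their variance be $\rho\,s_t(1-s_t)$ for some $\rho\in[0,1)$. Assumptions 3.1–3.3 hold conditionally on the shocks. The means and $\rho$ are known, and the GATE and the risk average over the shocks. Define $D$ and $\delta_{a,t}$ from the means, and let
$$J=\frac{K}{1+(K-1)\rho}$$
be the effective cohort size of Kish (1965).

**Theorem 5.4.** *Suppose that $J\ge2$ and (5) holds, with $c_0,\delta_0,D_0$ quantified as in Theorem 5.3.*

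*(i) If $\log n\ge(1+\epsilon)\,c(J)D$, then $R\le\epsilon$.*

*(ii) If $\log(nN)\le(1-\epsilon)\,c(J)D$ and $nN\le2^K$, then $R\ge c_0$.*

Within the range $nN\le 2^K$, the two bounds match when $\log N=o(c(J)D)$. That range covers any feasible experiment when $K=N/2$ is large. For fixed $\rho\in(0,1/2)$, the factor $c(J)$ tends to $\operatorname{arccosh}(1/\rho)/\sqrt{1-\rho^2}$ as $K\to\infty$.

## 6 Examples

**Example 6.1 (Two monotone markets).** Let $m=2$, $K=N/2$, $s=(\frac12,\frac12)$, $s(1)=(\frac14,\frac14)$ and $r_0\equiv\frac12$. A treated rider makes a unit purchase at the end of the day with probability
$$r^+=\tfrac12+\tfrac14\min(W_1,W_2)\qquad\text{or}\qquad r^-=\tfrac38+\tfrac14\max(W_1,W_2).$$
In the first market one failure discourages her. In the second, one success satisfies her. The GATEs are $+1/64$ and $-1/64$. The average of $r^+$ and $r^-$ is exactly linear and has GATE zero.

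In all three markets, a rider follows the response $g=\frac12(W_1+W_2)-\frac14$ with probability $1/2$. Otherwise she follows $\pm\chi_1\chi_2/4$ or $0$. Reveal who is of the first kind, together with their records. This leaves $K'\sim\mathrm{Bin}(K,1/2)$ riders. By (2), each report is within squared Hellinger distance
$$\mathbb E\{9/(16K')+2^{-K'};\ K'\ge1\}=O(1/N)$$
of its law in the linear market.

If $n=o(N)$, every test therefore has asymptotically the same rejection probability in all three markets. This includes tests of $\mathrm{GATE}\le0$ and residual checks of linearity.

**Example 6.2 (Values of the exponent).** The factors in Theorem 5.3 are as follows.

| $K$ | 1 | 2 | 10 | 100 | $10^3$ | $10^5$ |
|---|---|---|---|---|---|---|
| Necessary for any estimator, $\underline c(K)$ | 1 | 1.52 | 1.82 | 3.81 | 7.16 | 12.19 |
| Sufficient, and exact for linear estimators, $c(K)$ | 1 | 1.52 | 3.01 | 5.30 | 7.60 | 12.21 |

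The loss comes from averaging each interval separately. Suppose the platform also reports the cohort average of $p(W^i)(\sum_tY^i_t-\frac12)$, where $p$ is the weight used for $K=1$. Then the individual-level estimator can be computed, and the factor 1 suffices again.

# Appendix

## A Notation and Standard Facts

We use $H^2\le\min\{2,\chi^2\}$ and $\mathrm{TV}\le H$ (Tsybakov, 2009, Chapter 2). The quantity $H^2$ is subadditive over products and does not increase under data processing. If a component of the data has the same law under both measures, $H^2$ is the average of its conditional values given that component.

Suppose that two markets have GATEs differing by $\Delta$ and data laws at Hellinger distance $H$. Integrating $(T-x)^2+(T-y)^2\ge(x-y)^2/2$ against the minimum of the two laws gives Le Cam's bound
$$R\ge\Delta^2(1-H)/4.\tag{6}$$
In all lower bounds we vary one arm and let the other follow the $0$-response.

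For Theorems 5.3 and 5.4, fix an arm and write $Q=P_{s(a)}$, $L=L_a$, $\delta_t=\delta_{a,t}$ and $\lambda=\sum_t\delta_t^2$. Unmarked expectations of functions of $W$ are under $P_s$. Put
$$\delta=\max_{a,t}|\delta_{a,t}|,\qquad\xi=\delta+D^{-1/2}.$$
Constants in $O(\cdot)$ depend only on $s_*$. Each $o(1)$ tends to zero as $\xi\to0$, uniformly in all other parameters.

Since $|\chi_t|\le s_*^{-1/2}$, a Taylor expansion gives $\mathrm{KL}(Q\|P_s)=(1+O(\delta))\lambda/2$. Thus $\lambda\le(2+o(1))D$ for both arms, and $\lambda=(2+o(1))D$ for the arm attaining $D$.

Let $B=D\xi^{1/2}=o(D)$ and $\phi_0=1/(D\xi^{3/4})$. Then $B\phi_0\to\infty$ and $\sqrt D\,\phi_0\le D\xi\phi_0\to0$. The Fejér kernel
$$F(z)=\frac{1-\cos Bz}{\pi Bz^2}=\frac1{2\pi B}\Big(\int_{-B/2}^{B/2}e^{ivz}dv\Big)^2$$
is entire and is $O(|z|^{-2})$ on horizontal strips. On $\mathbb R$ it is a probability density with mass $o(1)$ outside $[-\phi_0,\phi_0]$. By Plancherel's identity, $\int|F(\phi+i\alpha)|\,d\phi\le e^{B|\alpha|}$.

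Let $U_z$ be a family of functions on $\{0,1\}^m$ that is bounded and analytic in $z$ on the closed strip between $\mathbb R$ and $\mathbb R+i\alpha$. Shifting the contour and applying the triangle inequality gives
$$\Big\|\operatorname{Re}\int_{\mathbb R}U_\phi F(\phi)\,d\phi\Big\|^2_{[u]}\le e^{2B|\alpha|}\sup_{\phi\in\mathbb R}\|U_{\phi+i\alpha}\|^2_{[u]}.\tag{7}$$
Finally, for product functions, $\|\prod_tf_t(W_t)\|_{[u]}^2=\prod_t(|\mathbb Ef_t|^2+u\operatorname{Var}f_t)$.

## B Auxiliary Lemmas

**Lemma B.1.** *Suppose that $\Lambda$ is a sum of terms, each depending on at most $\kappa$ riders of one report. Then*
$$\mathbb E\{(\bar Y-\mathbb E\bar Y)^2\Lambda^2\}\le4(\kappa+1)\,\mathbb E\Lambda^2/K.$$

*Proof.* Norms here are $L^2$ norms. Let $\mathbb E_i$ integrate out rider $i$, and put $\nabla_i=I-\mathbb E_i$. Let $y_i\in[-1,1]$ be her centered daily spending. The orthogonal decomposition of Efron and Stein (1981) gives $\sum_i\|\nabla_i\Lambda\|^2\le\kappa\|\Lambda\|^2$. Write
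$$\Lambda\sum_iy_i=\sum_iy_i\nabla_i\Lambda+V,\qquad V=\sum_iy_i\mathbb E_i\Lambda .$$
The first sum has norm at most $\sqrt{K\kappa}\,\|\Lambda\|$.

The function $V$ is a sum of terms involving at most $\kappa+1$ riders, and $\mathbb E_i(y_i\mathbb E_i\Lambda)=0$. Hence
$$\|V\|^2=\sum_i\langle y_i\mathbb E_i\Lambda,\nabla_iV\rangle\le\|\Lambda\|\sqrt{K(\kappa+1)}\,\|V\|.$$
Add the two norm bounds, divide by $K$, and square. ∎

In the next two lemmas, $J\ge2$ is real, $\Omega=\operatorname{arccosh}J$, and $b=J/\sqrt{J^2-1}\in(1,2/\sqrt3]$. We use
$$c(J)=b\Omega,\qquad b\sinh\Omega=J,\qquad J^2(b^2-1)=b^2,\qquad b^2(J-1/J)=J.\tag{8}$$

**Lemma B.2 (The weight).** *For either arm there is a real $p$ such that*
$$\mathbb E|L-p|=o(1),\qquad\log\|p\|_{[J]}^2\le(1+o(1))\,c(J)D .$$

*Proof.* Let $\theta=C\delta$, where $C=C(s_*)$ is sufficiently large. For complex $z$ define
$$\gamma(z)=\cos z+ib\sin z,\qquad A(z)=-\frac{b^2}2\sin^2z+\frac{ib}4(\sin2z-2z),$$
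$$L_z=\exp\big\{\lambda A(z)+\lambda\theta(e^{2iz}-1-2iz)\big\}\prod_t\{1+\gamma(z)\delta_t\chi_t\}.$$
Set $p=\operatorname{Re}\int L_\phi F(\phi)\,d\phi$.

*Step 1: Bias.* For real $\phi$, the inequality $|x+iy|\le x+y^2/(2x)$, valid for $x>0$, gives
$$\mathbb E|1+\gamma(\phi)\delta_t\chi_t|\le1+\{b^2/2+O(\delta)\}\,\delta_t^2\sin^2\phi .$$
The exponential prefactor has modulus $\exp\{-\lambda(b^2/2+2\theta)\sin^2\phi\}$. Our choice of $C$ therefore ensures $\mathbb E|L_\phi|\le1$.

Next, $L_\phi/L=e^{O(\lambda\phi^2)}\prod_t\{1+(\gamma(\phi)-1)v_t\}$, where $v_t=\delta_t\chi_t/(1+\delta_t\chi_t)$. Under $Q$ the $v_t$ are independent, with mean zero and variance $O(\delta_t^2)$. The product thus has mean 1 and variance $e^{O(\lambda\phi^2)}-1$.

It follows that $\mathbb E|L_\phi-L|=o(1)$ uniformly for $|\phi|\le\phi_0$. For all other real $\phi$ it is at most 2. Integrating against $F$ gives $\mathbb E|L-p|=o(1)$.

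*Step 2: Norm.* At $z=\phi+i\Omega/2$, write $\gamma=\frac{1+b}2e^{iz}+\frac{1-b}2e^{-iz}$. Using (8),
$$|\gamma(z)|^2=\frac{b^2-1}2(J-\cos2\phi),\qquad2\operatorname{Re}A(z)=\frac{J(b^2-1)}2\cos2\phi-\frac{b^2}2+\frac{b\Omega}2 .$$
Hence $2\operatorname{Re}A(z)+J|\gamma(z)|^2=c(J)/2$ for every $\phi$.

Also $\operatorname{Re}(e^{2iz}-1-2iz)\le\Omega$ and $\prod_t(1+J|\gamma|^2\delta_t^2)\le e^{J|\gamma|^2\lambda}$. By (7),
$$\log\|p\|^2_{[J]}\le c(J)\lambda/2+(2\theta\lambda+B)\Omega .$$
Since $\Omega\le c(J)$, the claim follows. ∎

**Lemma B.3 (The hidden response).** *Take the arm attaining $D$. Let either $\eta=0$, or $J\ge16$ and $\eta=2c(J)/J$. There is a real $g$ with $|g|\le1$ and $\mathbb E_Qg=1-o(1)$ such that*
$$\log\|g\|^2_{[1/J]}\le-\{c(J)-\eta\Omega^2/2\}D+o(1)\,c(J)D,\tag{9}$$
$$\log\|g\|_{[1]}^2\le-(1-o(1))\,\eta D.\tag{10}$$

*Proof.* For $J\ge16$, the quantities $b$, $2c(J)/J$ and $\Omega^2/J$ decrease in $J$. They are at most $1.01$, $1/2$ and $4/5$, respectively.

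Put $x_t=b\delta_t\chi_t/2$ and $\zeta=e^{iz}$, and define
$$f_t=\frac{1+\zeta x_t}{1+x_t/\zeta},\qquad G_z=\exp\Big\{\frac{i\lambda(b^2-b)}4\sin2z-\frac{ib\lambda z}2\Big\}\prod_tf_t,$$
$$g=\operatorname{Re}\int G_\phi\,e^{-\eta\lambda\phi^2/2}F(\phi)\,d\phi .$$
For small $\delta$, the family $G_z$ is analytic for $\operatorname{Im}z\le0$ and bounded on strips of finite width there. It has modulus 1 on the real axis, so $|g|\le1$. At $z=\phi-i\alpha$, the squared modulus of its exponential prefactor is
$$\exp\Big[\lambda\Big\{\frac{b^2-b}2\sinh2\alpha\,\cos2\phi-b\alpha\Big\}\Big].\tag{11}$$

*Step 1: Value at launch.* For real $\phi$,
$$\arg f_t=2\operatorname{Im}\log(1+e^{i\phi}x_t)=2x_t\sin\phi-x_t^2\sin2\phi+O(|\delta_t|^3|\phi|).$$
Under $Q$, both $\sum_t\delta_t\chi_t$ and $\sum_t\delta_t^2\chi_t^2$ have mean $\lambda+O(\delta\lambda)$ and variance $O(\lambda)$. Up to an error $O(\xi\lambda|\phi|)$ in $L^1(Q)$, the phase of $G_\phi$ is therefore
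$$b\lambda\big(\sin\phi-\tfrac14\sin2\phi-\tfrac12\phi\big)=O(\lambda|\phi|^3).$$
For $|\phi|\le\phi_0$, both quantities are $o(1)$ and the Gaussian factor is $1-o(1)$. Hence $\mathbb E_Qg=1-o(1)$.

*Step 2: Proof of (9).* Take $\alpha=\Omega/2$, so that $1\le|\zeta|^2\le2J$. Uniformly in $J$,
$$f_t=\zeta x_t+\frac{1-x_t^2}{1+x_t/\zeta}=1+(\zeta-\zeta^{-1})x_t+(\zeta^{-2}-1)x_t^2+O(|\delta_t|^3).$$
Here $\operatorname{Re}\zeta^{-2}=e^{-\Omega}\cos2\phi$ and $|\zeta-\zeta^{-1}|^2=2(J-\cos2\phi)$. Since $\mathbb Ex_t=0$ and $\mathbb Ex_t^2=b^2\delta_t^2/4$,
$$|\mathbb Ef_t|^2+\frac{\operatorname{Var}f_t}J=1+\frac{b^2\delta_t^2}2\Big(e^{-\Omega}-\frac1J\Big)\cos2\phi+O(|\delta_t|^3).$$
Multiply over $t$ and combine with (11). The coefficient of $\lambda\cos2\phi$ in the exponent is
$$\frac{b^2}2\Big(J-\frac1J\Big)-\frac b2\sinh\Omega=0$$
by (8). Thus $\log\|G_z\|_{[1/J]}^2\le-c(J)\lambda/2+O(\delta\lambda)$.

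The squared modulus of the Gaussian factor is at most $e^{\eta\lambda\Omega^2/4}$. Now (7) gives (9).

*Step 3: Proof of (10).* The case $\eta=0$ is immediate. Otherwise take $\alpha=\eta\le1/2$. The logarithmic series gives
$$\log|f_t|^2=4x_t\sinh\eta\,\cos\phi-2x_t^2\sinh2\eta\,\cos2\phi+O(\eta|\delta_t|^3).$$
Exponentiating and taking expectations,
$$\mathbb E|f_t|^2=1+b^2\delta_t^2\big(2\sinh^2\eta\,\cos^2\phi-\tfrac12\sinh2\eta\,\cos2\phi\big)+O(\eta|\delta_t|^3).$$
Together with (11), this yields
$$\frac1\lambda\log\|G_z\|_{[1]}^2\le-2b\sinh\eta\,(\cosh\eta-b\sinh\eta)\cos^2\phi+b\big(\tfrac12\sinh2\eta-\eta\big)+O(\eta\delta).$$
For $b\le1.01$ and $\eta\le1/2$, we have $\cosh\eta-b\sinh\eta\ge1/2$ and $b(\frac12\sinh2\eta-\eta)\le\eta^3$. The right side is thus at most $-\eta\cos^2\phi+\eta^3+O(\eta\delta)$.

The Gaussian factor adds $-\eta\phi^2+\eta^3$. Since $\cos^2\phi+\phi^2\ge1$ and $2\eta^2\le1/2$, the total is at most $-\eta/2+O(\eta\delta)$. Applying (7), with $2B\eta=o(1)\,\eta D$, proves (10). ∎

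## C Proofs of Propositions and Theorems

### C.1 Proof of Proposition 3.4

Given $\bar W$, the served riders in each interval form a uniformly random subset of the prescribed size, independently across intervals. Each rider's history thus has conditional law $P_{\bar W}$, and $\mathbb E(\bar Y\mid\bar W)=r_a(\bar W)$. If $s_d\in(0,1)^m$, then $\bar W$ equals each vertex of the cube with positive probability. This identifies $r_0$ and $r_1$, and hence the GATE. ∎

### C.2 Proof of Proposition 4.1

**Step 1: Proof of (1).** The likelihood ratio is
$$\frac{d\mathsf P_g}{d\mathsf P_0}=\mathbb E_0\Big[\prod_{i=1}^K\{1+\sigma_ig(W^i)\}\,\Big|\,\bar W,\sigma\Big]=\sum_{I\subseteq\{1,\dots,K\}}h_{|I|}(\bar W)\prod_{i\in I}\sigma_i,\tag{12}$$
where $h_j=\mathbb E\{g(W^1)\cdots g(W^j)\mid\bar W\}$. Orthogonality of the sign products gives $\chi^2=\sum_{j\ge1}\binom Kj\mathbb Eh_j^2$.

Expand $\prod_{i\le j}g(W^i)=\sum_A\beta_A\chi_A$. Here $A=(A_t)_t$ with $A_t\subseteq\{1,\dots,j\}$, and $\chi_A=\prod_t\prod_{i\in A_t}\chi_t(W^i)$.

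Conditioning on $\bar W$ averages each $A_t$ over all subsets of $\{1,\dots,K\}$ of the same size. The result depends only on the sizes $k_t=|A_t|$ and has squared norm $\prod_t\binom K{k_t}^{-1}$. Different size vectors give orthogonal results.

Each size vector arises from $\prod_t\binom j{k_t}$ choices of $A$. By Cauchy–Schwarz,
$$\mathbb Eh_j^2\le\sum_A\beta_A^2\prod_t\frac{\binom j{|A_t|}}{\binom K{|A_t|}}\le\sum_A\beta_A^2\Big(\frac jK\Big)^{\sum_t|A_t|}=\|g\|_{[j/K]}^{2j}.$$

**Step 2: Proof of (2).** The case $K=1$ follows from (1). Let $K\ge2$ and $v=K\|g\|^2_{[1/K]}$. If $v>1/4$, then $H^2\le2<9v$. So assume $v\le1/4$.

Put $\psi(u)=\|g\|^2_{[u]}/u$ and $\vartheta=\log j/\log K$. Hölder's inequality gives
$$\psi(j/K)\le\psi(1/K)^{1-\vartheta}\psi(1)^{\vartheta}\le v^{1-\vartheta}4^{-\vartheta}.$$
Since $\binom Kj\le(eK/j)^j$, the $j$th term of (1) is at most $(e/4)^j(4v)^{j(1-\vartheta)}$.

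For integers $1\le j\le K/2$ we have $j(1-\vartheta)\ge1$. This is trivial for $K\le3$. For $K\ge4$, it holds because $j\log(K/j)$ is concave and is at least $\log K$ at both endpoints.

These terms sum to at most $4v\,e/(4-e)<9v$. The terms with $j>K/2$ sum to at most $2^K\|g\|_{[1]}^K$. ∎

### C.3 Proof of Theorem 5.1

**Step 1: Lower bound.** Let $|g|\le1/4$ and $K\ge2$. Then
$$(2\|g\|_{[1]})^K\le16\cdot2^{-K}\|g\|_{[1]}^2\le16\cdot2^{-K}K^m\|g\|^2_{[1/K]}.$$
So (2) gives $H^2(\mathsf P_g,\mathsf P_0)\le25\,\Gamma K\,\mathbb Eg(\bar W)^2$, which also holds for $K=1$. Summing over reports bounds the squared Hellinger distance of the whole experiment by $25\,\Gamma\,\mathcal I(g)$.

Take $a$ and $r$ attaining $\omega$, and put $g=r/(10\sqrt\Gamma)$. The $g$-response and the $0$-response have $H\le1/2$, and their GATEs differ by $\omega/(20\sqrt\Gamma)$. Apply (6).

**Step 2: Weights.** Fix an arm. Let $k=\min\{m,\lceil\log_KM\rceil\}$, with $k=m$ if $K=1$. For report $\ell$, let $\Pi_\ell r$ be the part of $r$ of degree at most $k$ in that day's basis. Put
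$$\mathcal I_k(r)=K\sum_\ell\mathbb E(\Pi_\ell r)(\bar W_\ell)^2 .$$
The difference $\mathcal I(r)-\mathcal I_k(r)$ is zero if $k=m$. Otherwise it is at most $MK^{-k}\|r\|_\infty^2\le\|r\|_\infty^2$. By homogeneity,
$$|\tau_a(r)|\le\omega\|r\|_\infty+\omega\,\mathcal I_k(r)^{1/2}.$$
By Hahn–Banach, $\tau_a=\tau'+\tau''$, where the two linear functionals are bounded by the two terms on the right.

The Riesz representation theorem gives polynomials $\Lambda_\ell=\Lambda_\ell(\bar W_\ell)$ of degree at most $k$ such that
$$\tau''(r)=\sum_\ell\mathbb E\{\Lambda_\ell\,r(\bar W_\ell)\},\qquad\sum_\ell\mathbb E\Lambda_\ell^2\le K\omega^2 .$$
We replaced $\Pi_\ell r$ by $r$ here using orthogonality.

**Step 3: Estimator.** Replication provides a permutation $\ell\mapsto\ell'$ of the reports that has no fixed point and preserves $s_d$. Put $X_\ell=\bar Y_\ell-\frac12$ and
$$T_\ell=X_\ell\Lambda_\ell-X_{\ell'}(\Lambda_\ell-\mathbb E\Lambda_\ell),\qquad\hat\tau_a=\tfrac12+\sum_\ell T_\ell .$$
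Then $\mathbb E\hat\tau_a=\frac12+\tau''(r_a-\frac12)$, so the bias is at most $\omega/2$.

Subtracting the common mean of $X_\ell$ and $X_{\ell'}$ from both changes $T_\ell$ by a constant. Lemma B.1 and independence therefore give $\operatorname{Var}T_\ell\le(8\kappa+10)\mathbb E\Lambda_\ell^2/K$.

Each $T_\ell$ is correlated with at most two others, so $\operatorname{Var}\hat\tau_a\le3(8\kappa+10)\omega^2$. The arms are independent, and the total risk is at most $(48\kappa+61)\omega^2\le109\,\kappa\,\omega^2$. ∎

### C.4 Proof of Corollary 5.2

Here $\mathcal I(r)=\frac{nN}2\|r\|^2_{[1/K]}$ and $\tau_a(r)=\sum_S\hat r(S)\prod_{t\in S}\delta_{a,t}$. Every feasible $r$ satisfies $\hat r(S)^2\le\min\{1,2K^{|S|}/(nN)\}$. A multiple of $\chi_S$ attains this bound up to the factor $\|\chi_S\|_\infty^2$. Thus $\omega^2$ has the stated order. Both $\Gamma$ and $\kappa$ are bounded in terms of $m$, so Theorem 5.1 applies. ∎

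### C.5 Proof of Theorem 5.3

**Step 1: Part (i).** For $K\ge2$, use (3) with the weight of Lemma B.2 at $J=K$. By (4) the bias is $o(1)$. The variance is also $o(1)$, because $\log M=\log(nN)-\log(2K)$ and $\log(2K)\le2c(K)$.

For $K=1$, use the truncation of Chatterjee and Diaconis (2018), $p=L\,\mathbf 1\{\log L\le(1+\epsilon/2)D\}$. Then $\mathbb Ep^2\le e^{(1+\epsilon/2)D}$. Under $Q$, $\log L$ has mean at most $D$ and variance $O(D)$, so $\mathbb E|L-p|=o(1)$.

In the remaining steps we vary the arm attaining $D$.

**Step 2: Part (ii) for $K\ge2$.** Take $g$ from Lemma B.3 with $J=K$ and $\eta=0$. Then $MK\|g\|_{[1/K]}^2=o(1)$.

Under the $0$-response and the $g$-response, a linear estimator has the form $T=T_0+\sum_\ell\Lambda_\ell\bar\sigma_\ell$. Here $\bar\sigma_\ell$ is the average sign in report $\ell$, and $T_0$ and the $\Lambda_\ell$ depend only on reported service and on the other arm.

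Under the $0$-response, $\operatorname{Var}_0T\ge\sum_\ell\mathbb E\Lambda_\ell^2/K$. If $T$ has maximal risk $\varrho$, Cauchy–Schwarz gives
$$|\mathbb E_gT-\mathbb E_0T|=\Big|\sum_\ell\mathbb E\{\Lambda_\ell\,g(\bar W_\ell)\}\Big|\le\sqrt{\varrho MK}\,\|g\|_{[1/K]}=o(1)\sqrt\varrho .$$
The two GATEs differ by $\frac12-o(1)$, and each bias is at most $\sqrt\varrho$. Hence $\varrho\ge\frac1{16}-o(1)$. The case $K=1$ is contained in part (iii).

**Step 3: Part (iii) for $K=2$.** Use the same $g$, and compare the responses $g/2$ and $-g/2$. Their likelihood ratios $q_\pm$ in (12) are at least $1/4$. Their quadratic terms agree, so $q_+-q_-=(\sigma_1+\sigma_2)g(\bar W)$. Therefore
$$H^2(\mathsf P_{g/2},\mathsf P_{-g/2})\le\mathbb E_0(q_+-q_-)^2=2\|g\|^2_{[1/2]}=o(1)/M.$$
Apply (6).

**Step 4: The bound $c(K)(1-\Omega^2/K)$ for $K\ge16$.** Take $g$ from Lemma B.3 with $J=K$ and $\eta=2c(K)/K$. Compare the responses $0$ and $g/2$. By (2), (9) and (10), the whole experiment satisfies
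$$H^2\le\tfrac98\,nN\,e^{-\{1-\Omega^2/K-o(1)\}c(K)D}+M\,e^{-(1-o(1))c(K)D}.$$
Since $1-\Omega^2/K\ge1/5$, this is $o(1)$ whenever $\log(nN)\le(1-\epsilon)c(K)(1-\Omega^2/K)D$. The GATEs differ by $\frac14-o(1)$, and (6) applies.

**Step 5: The bound $2K/(K+1)$ for $K\le100$.** Let $X=\sum_t\delta_t\chi_t$ and $g=\mathbf 1\{X\ge\lambda-\lambda^{3/4}\}$. Chebyshev's inequality gives $\mathbb E_Qg=1-o(1)$.

For $0<u\le1$, let $W'$ keep each coordinate of $W$ with probability $u$ and resample it otherwise. Then $\|g\|_{[u]}^2=\mathbb E\,g(W)g(W')$. Markov's inequality applied to $\exp[\{X(W)+X(W')\}/(1+u)]$ gives
$$\|g\|^2_{[u]}\le\exp\Big\{\frac{-2(\lambda-\lambda^{3/4})+\lambda}{1+u}+O(\delta\lambda)\Big\}=\exp\Big\{-(1-o(1))\frac{2D}{1+u}\Big\}.$$
Since $j/(1+j/K)\ge K/(K+1)$, inequality (1) yields
$$\chi^2(\mathsf P_g\,\|\,\mathsf P_0)\le2^K\exp\Big\{-(1-o(1))\frac{2K}{K+1}D\Big\}.$$
Sum over reports and apply (6).

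For $3\le K\le15$, the first term defining $\underline c(K)$ is the larger, because the second is below 1. For $K\ge100$, the second is the larger, because it exceeds 3. Steps 3–5 therefore cover every $K$. ∎

### C.6 Proof of Theorem 5.4

By multilinearity and independence, the launch value of arm $a$ is $r_a(s(a))$. Unconditionally, the $\chi_t(\bar W)$ are independent and centered, with variance $\rho+(1-\rho)/K=1/J$. The identity $\mathbb E(\bar Y\mid\bar W)=r_a(\bar W)$ holds given the shocks, and hence also unconditionally.

For (i), keep one report per arm and day, and use (3) with $(n,J)$ in place of $(M,K)$. The bounds (4) hold with the same replacement, and Lemma B.2 completes the argument.

For (ii), take $g$ from Lemma B.3 with $\eta=0$, and compare the responses $0$ and $g/4$. Apply (2) conditionally on the shocks, sum over reports, and average. Since $\mathbb Eg(\bar W)^2=\|g\|^2_{[1/J]}$ and $K\ge J\ge2$,
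$$H^2\le\frac9{32}\,nN\|g\|_{[1/J]}^2+M2^{-K}\le o(1)+\frac1{2K}\le\frac14+o(1).$$
The GATEs differ by $\frac18-o(1)$, so (6) gives $R\ge\frac1{512}-o(1)$. Thus $c_0=1/600$ works in both theorems. ∎
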